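# A List Model and a Subexponential Approximation Scheme for Target Set Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the threshold model, a vertex $v$ of a directed graph becomes active once $t(v)$ of its in-neighbors are active. Minimum Target Set asks for a smallest initial set that activates a prescribed number of the $n$ vertices. Ackerman, Ben-Zwi and Wolfovitz replaced the activation process by an ordering of the vertices, and obtained an integer program with $\Theta(n^2)$ variables and $\Theta(n^3)$ constraints.

We show that most of the information in this ordering is unnecessary. For every fixed $\varepsilon>0$ and every instance, one can generate $O(2^{\varepsilon n})$ ways of giving each vertex a *constant* number of candidate activation times, so that every target set, enlarged by at most $\varepsilon n$ vertices, fits one of them. Each of them yields a 0-1 program with $O(n)$ variables and constraints. Combining this with the recent subexponential algorithm for $k$-SAT, we obtain a randomized $(1+\varepsilon)$-approximation for Minimum Target Set in time $O(2^{\varepsilon n})$, for every fixed $\varepsilon>0$ and with no restriction on degrees or thresholds. Approximation schemes with the same running time follow for Directed Feedback Vertex Set and weighted Maximum Acyclic Subgraph.

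## 1 Introduction

A product, an opinion or a fault often reaches a member of a network only after several of its neighbors already have it. The *threshold model* describes this kind of spread. Its basic algorithmic question is where the spread should be started.

Formally, let $G=(V,E)$ be a digraph with thresholds $t:V\to\{0,1,2,\dots\}$, and let $S\subseteq V$ be a *target set*. Put $\mathsf{Active}[0]=S$, and obtain $\mathsf{Active}[i]$ from $\mathsf{Active}[i-1]$ by adding each vertex $v$ that has at least $t(v)$ in-neighbors in it. The final set is denoted by $\mathsf{Active}[S]$, and $S$ is *perfect* if $\mathsf{Active}[S]=V$. An undirected edge is treated as two opposite arcs.

**Minimum Target Set:**

**Input:** A digraph $G$, thresholds $t$, and an integer $l\le |V|$.

**Problem:** Minimize $|S|$ subject to $|\mathsf{Active}[S]|\ge l$.

**Maximum Active Set:**

**Input:** A digraph $G$, thresholds $t$, and an integer $k$.

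**Problem:** Maximize $|\mathsf{Active}[S]|$ subject to $|S|\le k$.

Little can be done in polynomial time. Maximum Active Set is NP-hard to approximate within $n^{1-\varepsilon}$ [11]. For Minimum Target Set, ratio $2^{\log^{1-\varepsilon}n}$ is NP-hard even on cubic graphs [5, 8], and ratio $n^{1/2-\varepsilon}$ is ruled out by a planted dense subgraph conjecture [4]. Ackerman, Ben-Zwi and Wolfovitz [1] obtained a constant ratio for nearly regular undirected graphs whose thresholds are a fixed fraction $\vartheta>1/2$ of the degrees. For general instances they proposed a static model, in which an acyclic subgraph certifies the activation, and an integer program that searches for a linear order of the vertices.

Exponential time has not helped much either. Bliznets and Sagunov [3] gave exact algorithms with running time $(2-\delta)^n$ for several restricted families of thresholds. For arbitrary thresholds one can use the approximate exhaustive search of Esmer et al. [7]. It achieves ratio $\alpha$ with exponential base $1+(\alpha-1)^{\alpha-1}/\alpha^\alpha$, which tends to $2$ as $\alpha\to1$. We know of no better bound for general instances.

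A recent preprint [16] refutes the Exponential Time Hypothesis by solving $k$-SAT on $N$ variables in time $2^{O_k(N\log\log N/\sqrt{\log N})}$. Mazor and Pass then found an elementary subexponential algorithm for 3-SAT (see the account in [19]). These algorithms transfer to problems that can be encoded with $O(n)$ variables and bounded clauses [10], and further consequences appear in [2, 13]. They do not transfer directly to target sets, because the certificate is an *order*. Writing down activation times takes $\Theta(n\log n)$ variables, for which the bound above is worse than $2^n$. Nor can a few extra seeds be relied on to shorten the process. Schnitger [17] constructed acyclic digraphs of bounded in-degree in which linearly many vertices must be deleted to destroy all paths of length $\sqrt n$.

Our first contribution is a static model that needs only a constant number of bits per vertex. Each vertex receives its own short list of possible activation times. For every fixed $\varepsilon>0$, we generate $O(2^{\varepsilon n})$ such list assignments that together capture every target set, up to $\varepsilon n$ extra seeds (Theorem 2.2). This result is combinatorial and uses no satisfiability algorithm.

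Our second contribution combines the model with the algorithm of [16]. For every fixed $\varepsilon>0$, Minimum Target Set has a randomized $(1+\varepsilon)$-approximation running in time $O(2^{\varepsilon n})$, on all digraphs and for all thresholds (Theorem 4.3). In the same time one can match the optimum of Maximum Active Set with at most $(1+\varepsilon)k$ seeds. We also obtain approximation schemes for Directed Feedback Vertex Set and weighted Maximum Acyclic Subgraph. For the latter, beating ratio $1/2$ by a constant in polynomial time is Unique Games hard [9]. We do not obtain an exact subexponential algorithm.

The proof cuts the activation process into large batches, each represented by one vertex. The set of representatives is cheap to describe, but their order appears to cost $\log n$ bits each. We avoid this cost by telling each representative which local event to wait for. Two ingredients are borrowed. One is ball growing [14, 18]. The other, used for vertices of large degree, is the container method of Kleitman and Winston [12], which Zamir [21] applied to exponential algorithms.

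**Organization.** Section 2 presents the list model. Section 3 constructs the lists, and Section 4 derives the algorithms. Digraphs have no loops or parallel arcs, and $n=|V|$. We write $N(v)$ for the set of in-neighbors of $v$, and call $s(v)=|N(v)|-t(v)$ the *slack* of $v$.

## 2 A List Model for TSS

A *schedule* is a function $\tau:V\to\{0,1,2,\dots\}\cup\{\infty\}$. Its set of *seeds* is $S(\tau)=\tau^{-1}(0)$, and we put $A(\tau)=\{v:\tau(v)<\infty\}$. An in-neighbor $u$ of $v$ *blocks* $v$ if $\tau(u)\ge\tau(v)$. A vertex $v$ is *violated* if $0<\tau(v)<\infty$ and more than $s(v)$ of its in-neighbors block it. A schedule with no violated vertex is *valid*. To *seed* a vertex means to set its time to $0$. This never makes a vertex violated.

The following is the model of [1], stated with times in place of an acyclic subgraph.

**Lemma 2.1.** *If $\tau$ is valid, then $A(\tau)\subseteq\mathsf{Active}[S(\tau)]$. Conversely, every $S\subseteq V$ has a valid schedule with $S(\tau)=S$ and $A(\tau)=\mathsf{Active}[S]$.*

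*Proof.* In a valid schedule, each vertex $v$ of finite positive time has at least $t(v)$ in-neighbors of smaller time. The first claim follows by induction on time. For the second, let $\tau(v)$ be the iteration in which $v$ becomes active. ∎

A *$K$-list assignment* $L$ gives each vertex a set $L(v)$ of at most $K$ times, including $0$ and $\infty$. A schedule *obeys* $L$ if $\tau(v)\in L(v)$ for all $v$.

**List Target Set Selection:**

**Input:** An instance $(G,t,l)$ and a list assignment $L$.

**Problem:** Minimize $|S(\tau)|$ over valid schedules $\tau$ that obey $L$ and satisfy $|A(\tau)|\ge l$.

Let $y_{v,a}$ indicate that $\tau(v)=a$. The problem is then the integer program

$$
\begin{array}{lll}
\min & \sum_{v} y_{v,0} & \\
\text{s.t.} & \sum_{a\in L(v)} y_{v,a}=1 & \forall v\in V\\
& \sum_{u\in N(v)}\ \sum_{b\in L(u),\,b<a} y_{u,b}\ \ge\ t(v)\,y_{v,a} & \forall v\in V,\ a\in L(v)\setminus\{0,\infty\}\\
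& \sum_v y_{v,\infty}\le n-l & \\
& y_{v,a}\in\{0,1\} & \forall v\in V,\ a\in L(v).
\end{array}
$$

It has $O(Kn)$ variables and constraints, and needs no constraints to exclude cycles. Our main structural result is that few such programs suffice.

**Theorem 2.2.** *For every $\varepsilon>0$ there are a constant $K$ and a deterministic algorithm that, given $(G,t)$, outputs in time $O(2^{\varepsilon n})$ a family of $K$-list assignments with the following property. For every $S\subseteq V$, some member of the family is obeyed by a valid schedule $\tau$ with*

$$S\subseteq S(\tau),\qquad |S(\tau)|\le|S|+\varepsilon n,\qquad \mathsf{Active}[S]\subseteq A(\tau).$$

## 3 Constructing the Lists

In this section we prove Theorem 2.2. We may assume that $\varepsilon\le1$. Fix $\eta\le\varepsilon/10$ such that $1/\eta$ is a positive integer. Let $D\ge3/\eta^2$ be a large integer, to be chosen at the end in terms of $\eta$ alone. Put

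$$R=\lceil\log_{1+\eta}D\rceil,\qquad c=6D^{4R+1}/\eta^2,\qquad J=cD^2,\qquad Q=D^3/\eta .$$

In a digraph $H$, the *ball* $B_r(v)$ is the set of vertices from which $v$ can be reached by a path of at most $r$ arcs. We first show that small balls allow all long paths to be destroyed cheaply.

**Lemma 3.1.** *Let $H$ be an acyclic digraph on $h$ vertices with $|B_R(v)|\le D$ for all $v$. One can delete at most $2\eta h$ vertices so that every remaining path has at most $Q$ vertices.*

*Proof.* At most $\eta h$ vertices lie in more than $D/\eta$ of the balls $B_R(v)$. Delete them, and call the result $H'$. Each ball of radius $R$ in $H'$ meets at most $D^2/\eta$ such balls, counting itself. Hence we can color $H'$ with $D^2/\eta$ colors so that distinct vertices of the same color have disjoint balls of radius $R$.

Process the vertices in increasing order of color. If $v$ is still present, consider its balls in the present graph. Since $(1+\eta)^R\ge D$, some $\rho<R$ satisfies $|B_{\rho+1}(v)|\le(1+\eta)|B_\rho(v)|$. Declare $B_\rho(v)$ a *cluster* with center $v$, delete $B_{\rho+1}(v)\setminus B_\rho(v)$, and remove both sets from the present graph. This deletes at most $\eta h$ further vertices in total.

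Let $(u,w)$ be an arc from a cluster with center $v'$ to a different cluster with center $v$. When $v$ was processed, $u$ was no longer present, so $v'$ was processed earlier. Also, $u$ lies in the radius-$R$ balls of both $v$ and $v'$ in $H'$. Thus $v'$ has a strictly smaller color than $v$. A remaining path therefore visits at most $D^2/\eta$ clusters, each of size at most $D$. ∎

### 3.1 From a sequence of roots to lists

We describe a process that turns any sequence of distinct vertices $x_1,\dots,x_m$, called *roots*, into a list assignment. The process does not know the target set. It has one round for each root, and *stage $i$* is the situation after $i$ rounds.

Each vertex starts with $c$ units of *credit*, and is *live* while its credit is positive. At any stage, let $d(v)$ be the number of live in-neighbors of $v$, and let $\Phi(v)$ be their total credit. We use the following terms.

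- A vertex $v$ is *strict* if $s(v)<D$, and *tolerant* otherwise.
- It is *ripe* if $d(v)\le D(s(v)+1)$.
- Its *level* is $\Phi(v)$ if it is strict, and $\lceil\Phi(v)/(\eta s(v))\rceil$ if it is tolerant.

A ripe strict vertex has $d(v)\le D^2$. A ripe tolerant vertex has $\Phi(v)\le2cDs(v)$. In both cases the level is at most $J$.

In the round with root $x$, let $M$ be the set of live vertices that have a path to $x$ in $G$ with at most $2R$ arcs, all of whose inner vertices are live, strict and ripe. Each vertex of $M$ is *marked* and loses one unit of credit. In addition, if $x$ is not ripe, all in-neighbors of $x$ are *wiped*: their credit is set to $0$. Both $M$ and the ripeness of $x$ are evaluated at the start of the round. At that moment,

$$|M|\le(d(x)+1)D^{4R}.\tag{1}$$

Let $I_i=\{(i-1)Q+1,\dots,iQ\}$. The list $L(v)$ consists of $0$, $\infty$, the interval $I_{m+1}$, and the interval $I_i$ for each round $i$ in which $v$ was marked. A vertex is marked at most $c$ times, so this is a $K$-list assignment with $K=(c+1)Q+2$.

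It remains to show that each target set has a suitable sequence of roots, and that this sequence has a short description.

### 3.2 Choosing the roots

Fix $S$, and let $A=\mathsf{Active}[S]$. Let $\prec$ be a linear order that lists first $S$, then $A\setminus S$ in order of activation, and then $V\setminus A$. Each $v\in A\setminus S$ has at most $s(v)$ in-neighbors after it. In particular, $s(v)\ge0$.

We begin by giving the tolerant vertices some room. Put each vertex in a set $Y$ independently with probability $3\eta$. For a tolerant $v\in A\setminus S$, the number of later in-neighbors outside $Y$ has mean at most $(1-3\eta)s(v)$ and variance at most $3\eta s(v)$. By Chebyshev's inequality, it exceeds $(1-2\eta)s(v)$ with probability at most $3/(\eta D)\le\eta$. Add to $S$ the set $Y$ and the vertices for which this happens. For some outcome we obtain a set $S_0\supseteq S$ with $|S_0|\le|S|+4\eta n$ such that

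$$\text{each tolerant } v\in A\setminus S_0 \text{ has at most } (1-2\eta)s(v) \text{ later in-neighbors outside } S_0.\tag{2}$$

Seed $S_0$, and declare all other vertices *open*. We now run the process of Section 3.1 and choose its roots as we go. During the run, an open vertex is *closed* either by seeding it or by placing it in a *batch*. The following notions depend on the stage.

- A tolerant vertex $v$ is *released* if its level is at most $J$ and, at the first stage at which it had its present level, at most $s(v)$ of its in-neighbors were open. Strict vertices are never released. Note that the release status of $v$ can change only when its level changes.
- The *waiting digraph* has the open vertices of $A$ as its vertices. It contains each arc $(u,v)\in E$ between them for which $u\prec v$ and $v$ is not released. It is acyclic, and **from now on balls refer to this digraph**.
- A vertex is *tame* if it is strict and ripe, or if it is released. A tame vertex with an incoming arc in the waiting digraph is therefore strict and ripe.
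- A vertex $v$ of the waiting digraph is *good* if $|B_R(v)|\le D$ and all vertices of $B_R(v)$ are tame.
- A vertex $x$ of the waiting digraph is *eligible* if it is not good, but all vertices of $B_{2R}(x)\setminus\{x\}$ are good.

A released vertex of the waiting digraph is good, so an eligible vertex is not released.

Fix a numbering of $V$ that does not depend on $S$. As long as an eligible vertex exists, the one with the smallest number is the next root $x=x_i$. Since

$$B_{2R}(x)\subseteq\{x\}\cup\bigcup_{v\in B_R(x)\setminus\{x\}}B_R(v),$$

we have $|B_{2R}(x)|\le D|B_R(x)|$. So there is a radius $\rho$ with $R\le\rho<2R$ and $|B_{\rho+1}(x)|\le(1+\eta)|B_\rho(x)|$. With these balls fixed, round $i$ has three steps.

1. Form the batch $C_i=B_\rho(x)\setminus\{x\}$.
2. Seed $x$ and all of $B_{\rho+1}(x)\setminus B_\rho(x)$.
3. Update the credits as in Section 3.1, and seed each vertex that is still open but no longer live.

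The root is closed in its round, so the roots are distinct and the run ends, say after $m$ rounds. At that point all vertices of the waiting digraph are good, since otherwise the $\prec$-first one that is not good would be eligible. They form a last batch $C_{m+1}$.

By Step 3, every open vertex is live at every stage. All vertices of $B_{2R}(x)\setminus\{x\}$ are tame, so $B_{2R}(x)\subseteq M$. Hence a vertex always loses credit in the round in which it is closed. It follows that, between any two stages,

$$\text{the number of in-neighbors of } v \text{ that become closed is at most the decrease in } \Phi(v).\tag{3}$$

Let $d_i$ be the value of $d(x_i)$ at the start of round $i$. Define the *gain* $g_i$ of this round to be $d_i$ if $x_i$ is not ripe, and $|B_\rho(x_i)|$ if it is ripe.

**Lemma 3.2.** *We have $\sum_i g_i\le2n$. Moreover, every round satisfies $g_i\ge\eta D$ and $d_i+1\le3Dg_i/\eta$. In particular, $m\le2n/(\eta D)$.*

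*Proof.* In round $i$, either at least $g_i$ vertices cease to be live or at least $g_i$ vertices are closed. Each of these happens to a vertex at most once, which proves the first claim. For the second, write $x=x_i$ and $s=s(x)$.

If $x$ is not ripe, then $g_i=d_i>D$.

If $x$ is ripe and strict, then all of $B_R(x)$ is tame. Since $x$ is not good, $g_i\ge|B_R(x)|>D$, while $d_i\le D^2$.

Finally, let $x$ be ripe and tolerant. Its level is at most $J$, but it is not released. So more than $s$ of its in-neighbors were open when it first reached its present level. Since then $\Phi(x)$ has decreased by less than $\eta s$, so by (3) more than $(1-\eta)s$ of them are still open. By (2), more than $\eta s$ of these precede $x$, and hence belong to $B_1(x)$. Thus $g_i>\eta s\ge\eta D$, while $d_i\le2Ds$.

In each case both inequalities follow. ∎

**Lemma 3.3.** *The list assignment defined by $x_1,\dots,x_m$ is obeyed by a valid schedule $\tau$ with $S\subseteq S(\tau)$, $|S(\tau)|\le|S|+10\eta n$ and $A\subseteq A(\tau)$.*

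*Proof.* For $1\le i\le m+1$, let $H_i$ be the subgraph induced by $C_i$ in the waiting digraph of stage $i-1$. All vertices of $C_i$ were good at that stage, so Lemma 3.1 applies to $H_i$. Seed the vertices that it deletes. Give each remaining $v\in C_i$ the time $(i-1)Q+p(v)$, where $p(v)\le Q$ is the number of vertices on a longest remaining path of $H_i$ that ends at $v$. Vertices that are neither seeded nor in a batch lie outside $A$, and get time $\infty$. For $i\le m$, every vertex of $C_i$ was marked in round $i$, so this schedule obeys the lists.

To check validity, let $v\in C_i$ be a vertex that was not seeded. Every vertex that blocks $v$ was open at stage $i-1$. If $v$ was released at that stage, it had at most $s(v)$ open in-neighbors. If it was not, then each open in-neighbor $u\prec v$ had an arc to $v$ in the waiting digraph. Such a vertex $u$ was either seeded, or placed in $C_i$ with $p(u)<p(v)$. So only the at most $s(v)$ later in-neighbors can block $v$.

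The seeds outside $S$ are of the following kinds.

- At most $4\eta n$ belong to $S_0\setminus S$.
- At most $2n/(\eta D)\le\eta n$ are roots.
- At most $\eta n$ others come from Step 2, because the sets $B_\rho(x_i)$ are disjoint.
- At most $\eta n$ were seeded in Step 3 after being marked $c$ times. Indeed, by (1) and Lemma 3.2, the total number of marks is at most $6D^{4R+1}n/\eta=\eta cn$.
- At most $\eta n$ were seeded in Step 3 after being wiped. If $x_i$ is not ripe, its open in-neighbors that precede it are closed in Step 1. At most $s(x_i)<d_i/D$ open in-neighbors remain, and the numbers $d_i$ of these rounds sum to at most $n$.
- At most $2\eta n$ come from Lemma 3.1.

The total is at most $10\eta n$. ∎

### 3.3 Describing the order of the roots

Listing the roots in order may take $m\log n$ bits, which is too many. Instead we give the unordered set of roots, together with a short test for each root that tells when it may be used.

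**Lemma 3.4.** *There is a polynomial-time algorithm, not depending on $S$, that recovers $x_1,\dots,x_m$ from $(G,t)$, the set $X=\{x_1,\dots,x_m\}$, and a string of $O\big(n\log^3D/(\eta^3D)\big)$ bits. The implied constant is absolute.*

*Proof.* Let $x$ be the root chosen at stage $j$, and let $Z$ be the ball $B_{3R}(x)$ at that stage. Each vertex of $Z\setminus\{x\}$ lies in the radius-$R$ ball of a good vertex, and so is tame at stage $j$.

Define the *reading* of $x$ to be $\Phi(x)$, and the reading of any other vertex to be its level. Readings never increase. Let $j_0\le j$ be the first stage at which all vertices of $Z$ have their stage-$j$ readings. Choose $w\in Z$ that first has its stage-$j$ reading at stage $j_0$.

We claim that

$$x \text{ is eligible at every stage } i \text{ with } j_0\le i\le j.\tag{4}$$

All vertices of $Z$ are open at such a stage. If $v\in Z$ is strict or equals $x$, then $\Phi(v)$ is the same at stages $i$ and $j$. So $v$ has the same level and the same live in-neighbors at both stages, and by (3) the same open in-neighbors. Any other $v\in Z$ is released at stage $j$ and has the same level at stage $i$, so it is released at both. Thus each vertex of $Z$ has the same incoming arcs in the two waiting digraphs, and is tame at both stages or at neither. These data determine whether $x$ is eligible, which proves (4).

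Take a shortest path $w=v_r\to\cdots\to v_1\to v_0=x$ in the waiting digraph of stage $j$. Then $r\le3R$. Record the following, as of stage $j$:

- the number $r$;
- the readings of $v_0,\dots,v_r$;
- for each $a<r$, the position of $v_{a+1}$ among the live in-neighbors of $v_a$, in the fixed numbering.

The *test of $x$* starts at $x$ and compares its current reading with the recorded one. It then moves to the live in-neighbor in the recorded position, compares readings again, and so on. It succeeds if all $r+1$ comparisons agree. Only the current credits are needed to run it.

For $a<r$, the vertex $v_a$ is either $x$ or strict, so its reading is $\Phi(v_a)$. If this reading agrees with the record, then the live in-neighbors of $v_a$ are those of stage $j$, and the test moves to the correct vertex $v_{a+1}$. By the choice of $w$, the test therefore succeeds at a stage $i\le j$ if and only if $i\ge j_0$.

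The algorithm runs the process of Section 3.1. At each stage it takes as the next root the smallest unused vertex of $X$ whose test succeeds. Suppose that it has reproduced the first $i$ rounds. The test of $x_{i+1}$ succeeds at stage $i$. By (4), every unused vertex of $X$ whose test succeeds is eligible at stage $i$. Since $x_{i+1}$ is the smallest eligible vertex, the algorithm chooses it.

It remains to count bits. We write the records in the fixed order of $X$, using a self-delimiting code with $O(\log(z+2))$ bits for an integer $z\ge0$. In the record of $x_i$, the first reading is at most $cd_i$ and the first position is at most $d_i$. All other readings and positions are at most $J$. Since $R=O(\eta^{-1}\log D)$ and $\log J=O(R\log D)$, the record has length

$$O\big(R\log J+\log(d_i+2)\big)=O\big(\eta^{-2}\log^3D+\log g_i\big),$$

where we used Lemma 3.2. As $g_i\ge\eta D\ge3$, we have $\log g_i\le g_i\log(\eta D)/(\eta D)$. Summing over $i$, with $m\le2n/(\eta D)$ and $\sum_i g_i\le2n$, gives the stated bound. ∎

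*Proof of Theorem 2.2.* Enumerate all sets $X$ of size at most $2n/(\eta D)$, and all strings within the length bound of Lemma 3.4. If $D$ is large enough in terms of $\eta$, there are $O(2^{\varepsilon n/2})$ such pairs. Run the algorithm of Lemma 3.4 on each pair. Discard the pair if its string is malformed, or if at some stage vertices of $X$ remain unused but none passes its test. Otherwise output the resulting $K$-list assignment. By Lemmas 3.3 and 3.4, this family has the required property. ∎

## 4 A Subexponential Approximation Scheme

We use the following theorem as a black box. It is the only recent result on which our algorithms depend.

**Theorem 4.1** ([16])**.** *For every fixed $k$ and $\delta>0$, satisfiability of $k$-CNF formulas with $N$ variables can be decided in time $O(2^{\delta N})$ by an algorithm with bounded error probability.*

The program of Section 2 has linearly many variables, but a vertex with large slack does not give clauses of bounded width. We reduce large slacks by sampling, and repair the resulting errors with random seeds.

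**Lemma 4.2.** *Fix $K$, $0<\gamma\le1/4$ and $\delta>0$. There is a randomized algorithm with running time $O(2^{\delta n})$ that does the following. Given an instance of List Target Set Selection with lists of size at most $K$ and optimum $k$, it finds, with probability at least $1/3$, a set of at most $k+11\gamma n$ vertices that activates at least $l$ vertices.*

*Proof.* Choose an integer $C\ge6/\gamma^2$ with $2Ke^{-\gamma^3C/6}\le1/8$. Call $v$ *wide* if $s(v)>C$. For each wide $v$, keep every arc entering $v$ independently with probability $C/s(v)$, and put $s'(v)=\lfloor(1+\gamma)C\rfloor$. For every other $v$, keep all entering arcs and put $s'(v)=s(v)$. The kept arcs and the slacks $s'$ form the *sampled instance*.

Fix a schedule. Let $b(v)$ and $b'(v)$ be the numbers of vertices blocking $v$ in the original and the sampled instance. A wide vertex $v$ is *misjudged* if

$$b(v)\le s(v)\ \text{ and }\ b'(v)>s'(v),\qquad\text{or}\qquad b(v)>(1+2\gamma)s(v)\ \text{ and }\ b'(v)\le s'(v).$$

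By Chernoff's bounds, this has probability at most $e^{-\gamma^2C/6}$. These events are independent for different $v$. At most $K^n$ schedules obey $L$, so the probability that one of them has more than $\gamma n$ misjudged vertices is at most

$$K^n\cdot2^n\cdot e^{-\gamma^3Cn/6}\le1/8.$$

Assume that this does not happen. Seeding the misjudged vertices of an optimal schedule then shows that the sampled instance has optimum at most $k+\gamma n$.

We solve the sampled instance exactly, using the variables $y_{v,a}$. Clauses of width at most $K$ say that each vertex has exactly one time. For each $v$ and each finite positive $a\in L(v)$, we forbid every combination in which $v$ has time $a$ and some $s'(v)+1$ distinct sampled in-neighbors have specified times that are at least $a$. If $s'(v)<0$, we simply forbid $y_{v,a}$. These are polynomially many clauses, of width at most $2C+2$.

The bounds on $\sum_v y_{v,0}$ and $\sum_v y_{v,\infty}$ are checked by Boolean circuits of size $O(n)$, which add $O(n)$ variables and clauses of width at most $3$. The whole formula has $O(n)$ variables and bounded width. We apply Theorem 4.1 polynomially many times, first to find the optimum and then to fix the variables one by one. With repetition, the total error probability is at most $1/24$. In time $O(2^{\delta n})$ we obtain a schedule $\tau$ that obeys $L$, is valid in the sampled instance, and has $|S(\tau)|\le k+\gamma n$ and $|A(\tau)|\ge l$.

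In the original instance, each violated vertex of $\tau$ is either misjudged, or wide with $b(v)\le(1+2\gamma)s(v)$. Seed every vertex independently with probability $3\gamma$. For a vertex $v$ of the second kind, the number of its blockers that are not seeded has mean at most $(1-\gamma)s(v)$ and variance at most $6\gamma s(v)$. So $v$ stays violated with probability at most $6/(\gamma C)\le\gamma$.

Finally, seed all vertices that are still violated. The schedule is now valid, and the expected number of added seeds is at most $5\gamma n$. With probability at least $1/2$ it is at most $10\gamma n$. Lemma 2.1 completes the proof. ∎

**Theorem 4.3.** *For every fixed $\varepsilon>0$, there is a randomized algorithm that runs in time $O(2^{\varepsilon n})$ and, with probability at least $2/3$, finds a $(1+\varepsilon)$-approximate solution of Minimum Target Set. The digraph and the thresholds are arbitrary.*

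*Proof.* Assume that $\varepsilon\le1$. Choose $0<\beta\le1/2$ so small that there are at most $2^{\varepsilon n/2}$ sets of size at most $\beta n$, and try all of them. This either finds an optimal solution or shows that $\mathrm{OPT}>\beta n$.

In the latter case, apply Theorem 2.2 with $\varepsilon'=\varepsilon\beta/2$. One of its list assignments has optimum at most $\mathrm{OPT}+\varepsilon'n$. On each assignment run Lemma 4.2 three times, with $\gamma=\varepsilon'/11$ and $\delta=\varepsilon/4$. Return the smallest set found that activates at least $l$ vertices. With probability at least $2/3$, its size is at most $\mathrm{OPT}+2\varepsilon'n\le(1+\varepsilon)\mathrm{OPT}$. Since $\varepsilon'\le\varepsilon/4$, the running time is as claimed. ∎

**Corollary 4.4.** *For every fixed $\varepsilon>0$, each of the following can be found by a randomized algorithm in time $O(2^{\varepsilon n})$, with probability at least $2/3$.*

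1. *For an instance of Maximum Active Set, a set of at most $(1+\varepsilon)k$ vertices that activates at least as many vertices as any set of size $k$.*
2. *A $(1+\varepsilon)$-approximate minimum feedback vertex set of an unweighted digraph.*
3. *A $(1-\varepsilon)$-approximate maximum acyclic subgraph of an $n$-vertex digraph with nonnegative arc weights of polynomial bit length.*

*Proof.* For (1), run Theorem 4.3 for every $l$, with repetition to reduce the error. Use the largest $l$ for which the output has size at most $(1+\varepsilon)k$.

For (2), take $t(v)=|N(v)|$ and $l=n$. The perfect target sets are then exactly the feedback vertex sets.

For (3), normalize the total weight to $1$, so that the optimum is at least $1/2$. Consider the sets of forward arcs of the linear orders of $V$. This set system has VC-dimension less than $n$, because it cannot shatter a set of arcs whose underlying multigraph contains a cycle. Sample $q=O_\varepsilon(n)$ arcs independently according to their weights. By the theorem of Vapnik and Chervonenkis [20], with probability at least $9/10$ the sample estimates the forward weight of every order within $\varepsilon/6$.

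Form a digraph on the $q$ sampled arcs, with an arc from $e$ to $f$ whenever the head of $e$ is the tail of $f$. Its feedback vertex sets are the feedback arc sets of the sample. Apply (2) with a sufficiently small constant, and with repetition. In time $O(2^{\varepsilon n})$ this gives a feedback arc set within $\varepsilon q/6$ of the minimum. A topological order of the remaining sampled arcs has forward weight at least $\mathrm{OPT}-\varepsilon/2\ge(1-\varepsilon)\mathrm{OPT}$. ∎

**Remark.** Under the Satisfiability Hypothesis (see [15]), there is an $\varepsilon>0$ for which the time in Theorem 4.3 cannot be reduced to $2^{O(n^{1-\delta})}$, for any $\delta>0$. Here the hypothesis is taken for randomized algorithms. Indeed, Vertex Cover is the undirected case $t(v)=\deg(v)$, $l=n$. The quasilinear PCP theorem [6] reduces 3-SAT of length $N$ to a constant-gap instance of Vertex Cover with $N\operatorname{polylog}N$ vertices.

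**Remark.** We leave open whether Minimum Target Set can be solved *exactly* in subexponential time, or even in time $(2-\delta)^n$ as asked in [3]. Our method needs the extra seeds, both in Theorem 2.2 and in Lemma 4.2.

## References

[1] E. Ackerman, O. Ben-Zwi, and G. Wolfovitz. Combinatorial model and bounds for target set selection. *Theor. Comput. Sci.*, 411:4017–4022, 2010.

[2] After ETH: Directed Hamiltonicity in subexponential time. arXiv:2612.06420, 2026.

[3] I. Bliznets and D. Sagunov. Solving target set selection with bounded thresholds faster than $2^n$. arXiv:1807.10789, 2018.

[4] M. Charikar, Y. Naamad, and A. Wirth. On approximating target set selection. In *APPROX/RANDOM*, 2016.

[5] N. Chen. On the approximability of influence in social networks. In *SODA*, pages 1029–1037, 2008.

[6] I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 54(3), 2007.

[7] B. C. Esmer, A. Kulik, D. Marx, D. Neuen, and R. Sharma. Faster exponential-time approximation algorithms using approximate monotone local search. In *ESA*, 2022.

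[8] U. Feige and S. Kogan. Target set selection for conservative populations. arXiv:1909.03422, 2019.

[9] V. Guruswami, J. Håstad, R. Manokaran, P. Raghavendra, and M. Charikar. Beating the random ordering is hard: Every ordering CSP is approximation resistant. *SIAM J. Comput.*, 40(3):878–914, 2011.

[10] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 63(4):512–530, 2001.

[11] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. In *KDD*, pages 137–146, 2003.

[12] D. J. Kleitman and K. J. Winston. On the number of graphs without 4-cycles. *Discrete Math.*, 41:167–172, 1982.

[13] M. Kundu, F. Panolan, S. Saurabh, J. Xue, and M. Zehavi. After ETH: Foundations of subexponential parameterized algorithms. arXiv:2612.03668, 2026.

[14] T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM*, 46(6):787–832, 1999.

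[15] MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.

[16] OpenAI. The exponential time hypothesis is false. Preprint, github.com/openai/math, October 2026.

[17] G. Schnitger. On depth-reduction and grates. In *FOCS*, pages 323–328, 1983.

[18] P. D. Seymour. Packing directed circuits fractionally. *Combinatorica*, 15(2):281–288, 1995.

[19] Unpredictability in fine-grained complexity: The linear and quasilinear witness hypotheses. arXiv:2612.19657, 2026.

[20] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 16(2):264–280, 1971.

[21] O. Zamir. Algorithmic applications of hypergraph and partition containers. In *STOC*, 2023.
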